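\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\def \RR {{\mathbb R}}
\def \SE {{\mathrm{SE}}}
\def \se {{\mathfrak{se}}}
\def \VV {{\mathcal V}}
\def \LL {{\mathcal L}}
\def \DD {{\mathcal D}}
\def \eps {\varepsilon}

\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{hypo}{Assumption}

\begin{document}
\title{\bf A sharp landmark radius for almost global stability of the gradient-like observer on SE(n) with projective outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global behaviour of the pose observer of Hua, Hamel, Mahony and Trumpf, which processes landmark and direction measurements as unit homogeneous vectors, is analysed for exact measurements. Its authors proved local asymptotic stability on $\SE(3)$. Under the same observability assumption, the observer is shown to be almost globally asymptotically stable and locally exponentially stable whenever the landmarks lie in the closed unit ball of the inertial frame. This holds for all positive gains, for any number of measurements, and on $\SE(n)$ for every $n\ge2$. The ball cannot be enlarged: near any point outside it, and for any prescribed gains, at least $n$ landmarks can be placed so that a wrong pose is exponentially stable. A change of origin and length unit in the innovation extends the almost global result to every observable configuration.
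\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle that estimates its position and attitude from known landmarks often has to start without a reliable initial guess. The size of the domain of attraction is therefore a central property of a pose estimator. For attitude alone, the complementary filters of \cite{mhp08} converge from almost every initial condition. General constructions for systems with symmetry are given in \cite{bmr08,ltm10,mth13,ktml15}. In the gradient-like designs of \cite{ltm10,mth13}, the estimation error descends a cost function, so its global behaviour depends on the critical points of that cost.

For pose estimation, the well understood cost is the sum of squared Euclidean landmark errors. It leads to the almost globally stable observers of \cite{vcso10,hua11}. Continuous autonomous error dynamics on $\SE(3)$ cannot be globally asymptotically stable \cite{bb00}, and global exponential convergence has been obtained by adding jumps \cite{wt18} or by letting the estimate leave the group \cite{chang19}. Hua, Hamel, Mahony and Trumpf \cite{hhmt15} introduced a different cost, in which landmarks and directions are both normalised to unit vectors of $\RR^4$. Their innovation is bounded whatever the measurements and the estimate, unlike the gradient of a quadratic cost. However, the translation no longer enters quadratically, and the cost is a bounded function on a noncompact group. The stability theorem \cite[Th.~1]{hhmt15} is local, and we know of no later global analysis of this observer. Similar difficulties occur for the normalised image features of visual servoing. There, \cite{ah26} excludes undesired minima from a prescribed region by adding a sufficiently weighted pose error to the cost.

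In this paper, we determine where the landmarks may be placed for the observer of \cite{hhmt15} to be almost globally stable. Measurements are exact, velocity bias is not considered, and the observability assumption is that of \cite{hhmt15}, extended to $\SE(n)$. If the landmarks lie in the closed unit ball, then for all positive gains every error trajectory converges, and almost every one converges exponentially to the identity (Theorem~\ref{th:main}). The observer itself is unchanged. Almost global stability is no longer guaranteed if even one point is added to the ball, and no fixed choice of gains removes the restriction (Theorem~\ref{th:sharp}). In particular, observability alone does not imply almost global stability for this observer. Finally, a rescaled innovation, still smooth and bounded, gives almost global stability for every observable configuration (Corollary~\ref{co:rescale}).

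Section~\ref{sec:prelim} fixes the notation and recalls the observer. Section~\ref{sec:stab} contains the stability analysis. Section~\ref{sec:rescale} proves that the unit ball is maximal and derives the rescaled observer. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Preliminary material}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$ and $I$ is an identity matrix.

\noindent $\bullet$ Elements of $\SE(n)$ and of its Lie algebra $\se(n)$ are written
\[
\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad
\begin{bmatrix}S&b\\0&0\end{bmatrix},
\]
with $R\in\mathrm{SO}(n)$, $S=-S^\top$ and $p,b\in\RR^n$. The column vector obtained by appending $s\in\RR$ to $x\in\RR^n$ is $(x,s)$.

\noindent $\bullet$ Matrices carry the inner product $\langle M_1,M_2\rangle=\mathrm{tr}(M_1^\top M_2)$ and its norm $\|\cdot\|$. The orthogonal projection onto $\se(n)$ is $\mathbf P$. Gradients on $\SE(n)$ refer to the right-invariant metric $\langle U_1X,U_2X\rangle_X=\langle U_1,U_2\rangle$.

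\noindent $\bullet$ An equilibrium is {\em almost globally asymptotically stable} if it is asymptotically stable and the complement of its domain of attraction has measure zero.

\subsection{System equations, measurements and observer}

The pose $X\in\SE(n)$ obeys $\dot X=XA$, where the velocity $A(t)\in\se(n)$ is continuous and measured. Finitely many landmarks $a_i\in\RR^n$, $i\in\LL$, and unit directions $v_j\in\RR^n$, $j\in\DD$, are known in the inertial frame. The set $\DD$ may be empty. As in \cite[Rem.~1]{hhmt15}, the corresponding points of $\mathbb{RP}^n$ are represented by the unit vectors
\[
\mathring y_i=\sigma(a_i),\quad \mathring y_j=(v_j,0),\quad
\sigma(x):=\frac{(x,1)}{\sqrt{1+|x|^2}}.
\]
The outputs are $y_i=X^{-1}\mathring y_i/|X^{-1}\mathring y_i|$, $i\in\LL\cup\DD$. With gains $k_i>0$ and $e_i:=\hat Xy_i/|\hat Xy_i|$, the observer of \cite{hhmt15} is
\begin{equation}\label{eq:obs}
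\begin{split}
\dot{\hat X}&=\hat XA-\Delta\hat X,\\
\Delta&=-\mathbf P\Big(\sum_{i\in\LL\cup\DD}k_i(I-e_ie_i^\top)\mathring y_ie_i^\top\Big).
\end{split}
\end{equation}
Let $E:=\hat XX^{-1}$, so that $e_i=E\mathring y_i/|E\mathring y_i|$, and let
\[
\VV(E):=\sum_{i\in\LL\cup\DD}\frac{k_i}{2}|e_i-\mathring y_i|^2
=\sum_{i\in\LL\cup\DD}k_i(1-\mathring y_i^\top e_i).
\]
In the direction $UE$, with $U\in\se(n)$, the derivative of $e_i$ is $(I-e_ie_i^\top)Ue_i$, and that of $\VV$ is $\langle\Delta,U\rangle$. Hence
\begin{equation}\label{eq:err}
\dot E=-\Delta E=-\mathrm{grad}\,\VV(E).
\end{equation}
Since $\|\Delta\|\le\sum_ik_i$, solutions of \eqref{eq:err} exist for all real times. From now on, $R$ and $p$ denote the blocks of the error $E$.

\begin{hypo}[Observability]\label{hy:obs}
There is at least one landmark, and the vectors $\mathring y_i$, $i\in\LL\cup\DD$, span a space of dimension at least $n$.
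\end{hypo}

For $n=3$ this is \cite[Assumption~1]{hhmt15}, whose three cases describe a linearly independent triple containing one, two or three landmarks.

\begin{rem}\label{re:rigid}
Under Assumption~\ref{hy:obs}, the differences $a_i-a_{i'}$ and the directions $v_j$ span at least a hyperplane of $\RR^n$. A rotation fixing a hyperplane pointwise is the identity, and a skew-symmetric matrix vanishing on a hyperplane is zero. Thus $E=I$ is the only element of $\SE(n)$ fixing every $\mathring y_i$, and $U=0$ is the only element of $\se(n)$ annihilating every $\mathring y_i$.
\end{rem}

\subsection{Two results on dynamical systems}

The following published results are used.

\noindent $\bullet$ {\em (F1)} A gradient trajectory of a real-analytic function on a real-analytic Riemannian manifold that remains in a compact set converges to a single critical point \cite{loj84,lag07}.

\noindent $\bullet$ {\em (F2)} Let $\varphi$ be a $C^1$ diffeomorphism of a manifold. The points whose iterates converge to a fixed point at which $\mathrm D\varphi$ has an eigenvalue of modulus greater than one form a set of measure zero. The fixed points need not be isolated \cite[Th.~2]{lee17}.

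\section{Almost global stability analysis}\label{sec:stab}

Two obstructions to convergence have to be excluded: stable undesired equilibria and escape to infinity.

\subsection{Derivatives of the cost}

To a pair of points $a,x\in\RR^n$ we attach the quantities
\begin{align*}
d&:=x-a,& m&:=\tfrac12(x+a),\\
F&:=1+a^\top x,& D&:=1+|x|^2,\\
Z&:=\sqrt{|a|^2|x|^2-(a^\top x)^2},& \Gamma&:=|d|^2+Z^2,
\end{align*}
as well as
\[
g:=Fx-Da,\quad H:=FI+ax^\top+xa^\top-\frac{3F}{D}xx^\top.
\]
The gradient and Hessian of $x\mapsto-F/\sqrt D$ are $D^{-3/2}g$ and $D^{-3/2}H$. Expanding the products gives
\begin{equation}\label{eq:gram}
g^\top d=(1+|a|^2)D-F^2=\Gamma .
\end{equation}
So $\Gamma$ is the Gram determinant of $(a,1)$ and $(x,1)$, and hence also of $(m,1)$ and $(d,0)$. In an orthonormal basis $f_1,\dots,f_n$ with $x=|x|f_1$, $a\in\mathrm{span}(f_1,f_2)$ and $f_2^\top a\ge0$, one has
\begin{equation}\label{eq:Hblock}
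H=\begin{bmatrix}3F/D-2&Z&0\\ Z&F&0\\0&0&FI\end{bmatrix},
\end{equation}
the last block being absent when $n=2$.

Put $x_i:=Ra_i+p$ and $u_j:=Rv_j$. A subscript $i$ on the quantities above refers to the pair $(a_i,x_i)$, and
\[
\mu_i:=\frac{k_i}{\sqrt{1+|a_i|^2}},\qquad w_i:=\mu_iD_i^{-3/2}>0 .
\]
Unless indicated otherwise, $i$ ranges over $\LL$ and $j$ over $\DD$. Along any smooth curve $\tau\mapsto E(\tau)$,
\begin{align}
\VV'&=\sum_iw_ig_i^\top x_i'-\sum_jk_jv_j^\top u_j',\label{eq:d1}\\
\VV''&=\sum_iw_i\big(x_i'^\top H_ix_i'+g_i^\top x_i''\big)-\sum_jk_jv_j^\top u_j''.\label{eq:d2}
\end{align}

The first lemma bounds the curvature contributed by one landmark, however far away its estimate is.

\begin{lem}\label{le:H}
If $|a|\le1$ and $x\ne a$, then $\Lambda I-H$ is positive definite, where
\[
\Lambda:=\max\big\{2\Gamma/|d|^2,\ 1+|m|^2\big\}.
\]
\end{lem}
\begin{proof}
The number $\omega:=Z/|d|$ is the distance from the origin to the line through $a$ and $x$, so $\omega\le1$. Moreover,
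\[
2\Gamma/|d|^2=2+2\omega^2,\qquad 1+|m|^2=F+|d|^2/4 .
\]
Set $\alpha:=\Lambda-F$ and $\beta:=\Lambda+2-3F/D$. Then $\alpha\ge|d|^2/4>0$, and by \eqref{eq:Hblock} it suffices to show that $\alpha\beta>Z^2=\omega^2|d|^2$. Since $3F\le3+3|x|<4D$, one has
\begin{equation}\label{eq:beta}
\beta\ge4+2\omega^2-3F/D>2\omega^2 .
\end{equation}

\noindent $\bullet$ {\em Case $\beta>4\omega^2$:} The claim follows from $\alpha\ge|d|^2/4$.

\noindent $\bullet$ {\em Case $\beta\le4\omega^2$:} Using \eqref{eq:beta}, $\omega\le1$ and $D\ge1$,
\[
3F\ge(4-2\omega^2)D\ge2D+2-2\omega^2 .
\]
Also $D=|d|^2+2F-1-|a|^2\ge|d|^2+2F-2$. Substitution gives $2+2\omega^2-F\ge2|d|^2$, whence $\alpha\ge2|d|^2$. By \eqref{eq:beta}, $\alpha\beta>4\omega^2|d|^2\ge Z^2$.
\end{proof}

\subsection{Instability of the undesired equilibria}

Fix $E\in\SE(n)$. The orthogonal complement of $\ker(R-I)$ is an orthogonal sum of $R$-invariant planes $P_l$, on each of which $R$ rotates by an angle $\theta_l\in(0,\pi]$. Let $\Pi_l$ be the orthogonal projector onto $P_l$ and $\kappa_l:=1-\cos\theta_l>0$. Then
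\begin{equation}\label{eq:K}
K:=\sum_l\kappa_l\Pi_l=I-\tfrac12(R+R^\top).
\end{equation}
Sums over $l$ are empty when $R=I$.

We shall perturb $E$ by a rotation in each plane and show that a weighted sum of the second derivatives is negative. Summing over test directions is a familiar device in synchronisation problems, see e.g.\ \cite{mtg18}. The difficulty here is to find centres of rotation that suit all landmarks at once. They are provided by a water-filling rule.

\begin{lem}\label{le:centres}
For every $E\in\SE(n)$ there are points $z_l\in P_l$ with the following property. For all $|a|\le1$ and $x=Ra+p$, the quantity $Q:=\sum_l\kappa_l|\Pi_la-z_l|^2$ satisfies
\begin{equation}\label{eq:Q}
2Q\le|d|^2,\qquad (1+|m|^2)\,Q\le\Gamma .
\end{equation}
\end{lem}
\begin{proof}
Let $c_l\in P_l$ solve $(I-R)c_l=\Pi_lp$, and put $d_l:=\Pi_ld$. Since $\Pi_lx-c_l=R(\Pi_la-c_l)$,
\begin{equation}\label{eq:dl}
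|d_l|^2=2\kappa_l|\Pi_la-c_l|^2,\qquad d_l^\top(m-c_l)=0 .
\end{equation}
For $s\ge0$ define
\[
\lambda_l(s):=\max\{0,1-s/\kappa_l\},\quad
\phi(s):=\sum_l\lambda_l(s)|c_l|^2 .
\]
The function $\phi$ is continuous and $\phi(2)=0$. If $\phi(0)\le1$, take $s=0$; otherwise take $s$ with $\phi(s)=1$. Write $\lambda_l=\lambda_l(s)\in[0,1]$ and set $z_l:=\lambda_lc_l$. These points depend only on $E$.

Let $W:=\sum_l\lambda_l|d_l|^2\le|d|^2$. We use \eqref{eq:dl} and the identity
\[
\lambda|y-c|^2-|y-\lambda c|^2=(1-\lambda)(\lambda|c|^2-|y|^2).
\]
Note that $\kappa_l(1-\lambda_l)\le s$, with equality when $\lambda_l>0$. Thus
\[
\begin{split}
\tfrac12W-Q&=\sum_l\kappa_l(1-\lambda_l)\big(\lambda_l|c_l|^2-|\Pi_la|^2\big)\\
&\ge s\big(\phi(s)-|a|^2\big)\ge0 ,
\end{split}
\]
because $s=0$ or $\phi(s)=1$. This proves the first inequality in \eqref{eq:Q}.

For the second, consider
\[
\nu:=\Big(\sum_l\lambda_ld_l,\ -\sum_l\lambda_lc_l^\top d_l\Big)\in\RR^{n+1}.
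\]
By \eqref{eq:dl}, $\nu$ is orthogonal to $(m,1)$. Moreover $\nu^\top(d,0)=W$, and the Cauchy--Schwarz inequality gives
\[
|\nu|^2\le W+\phi(s)W\le2W .
\]
The component of $(d,0)$ orthogonal to $(m,1)$ has squared length $\Gamma/(1+|m|^2)$. Therefore $W^2\le2W\Gamma/(1+|m|^2)$, and $(1+|m|^2)Q\le(1+|m|^2)W/2\le\Gamma$.
\end{proof}

\begin{propo}\label{pr:saddle}
Let Assumption~\ref{hy:obs} hold and let $|a_i|\le1$ for all $i\in\LL$. At every critical point $E\ne I$, the Hessian of $\VV$ has a negative eigenvalue.
\end{propo}
\begin{proof}
Take $z_l$ from Lemma~\ref{le:centres}, and let $J_l$ be skew-symmetric with $J_l^2=-\Pi_l$. Let $E_l(\tau)$ be the rigid motion
\[
a\mapsto R\big(z_l+e^{\tau J_l}(a-z_l)\big)+p,
\]
so that $E_l(0)=E$. Derivatives at $\tau=0$ along this curve carry a subscript $l$. They satisfy
\begin{gather*}
|x_{il}'|=|\Pi_la_i-z_l|,\\
x_{il}''=-R(\Pi_la_i-z_l),\qquad u_{jl}''=-\Pi_lu_j .
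\end{gather*}
Let $S:=\frac12(R-R^\top)$. By \eqref{eq:K}, $K+S=I-R^\top$, so
\[
d_i=(K+S)x_i+R^\top p,\qquad u_j-v_j=(K+S)u_j .
\]
Since $R$ commutes with $K$, it follows that
\begin{equation}\label{eq:acc}
\begin{split}
\sum_l\kappa_lx_{il}''&=-d_i+Sx_i+b,\\
\sum_l\kappa_lu_{jl}''&=-(u_j-v_j)+Su_j,
\end{split}
\end{equation}
where $b:=R^\top p+Kp+R\sum_l\kappa_lz_l$ does not depend on $i$. The pair $S,b$ defines an element of $\se(n)$. As $E$ is critical, \eqref{eq:d1} yields
\[
\sum_iw_ig_i^\top(Sx_i+b)-\sum_jk_jv_j^\top Su_j=0 .
\]
Insert \eqref{eq:acc} into \eqref{eq:d2}, and use this equality, \eqref{eq:gram} and $v_j^\top(u_j-v_j)=-\frac12|u_j-v_j|^2$. The result is
\begin{equation}\label{eq:trace}
\begin{split}
\sum_l\kappa_l\VV_l''={}&\sum_iw_i\Big(\sum_l\kappa_lx_{il}'^\top H_ix_{il}'-\Gamma_i\Big)\\
&-\frac12\sum_jk_j|u_j-v_j|^2 .
\end{split}
\end{equation}

Consider the bracket of index $i$, and note that $\sum_l\kappa_l|x_{il}'|^2$ is the quantity $Q_i$ of Lemma~\ref{le:centres} for $a=a_i$. If $x_i=a_i$, then $Q_i=\Gamma_i=0$ and the bracket vanishes. If $x_i\ne a_i$ and $Q_i=0$, it equals $-\Gamma_i<0$. If $x_i\ne a_i$ and $Q_i>0$, Lemma~\ref{le:H} shows that it is strictly less than $\Lambda_iQ_i-\Gamma_i$, which is nonpositive by \eqref{eq:Q}.

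By Remark~\ref{re:rigid}, $E$ moves a landmark or a direction, so \eqref{eq:trace} is strictly negative. In particular its left-hand side is not an empty sum, and $\VV_l''<0$ for some $l$. At a critical point, $\VV_l''$ is the value of the Hessian form on $E_l'(0)$.
\end{proof}

\subsection{Boundedness and convergence}

The decrease of the bounded function $\VV$ does not by itself confine the translation error. We follow instead the estimate of a weighted centroid.

\begin{lem}\label{le:bounded}
If $\LL\ne\emptyset$ and $|a_i|\le1$ for all $i\in\LL$, then every solution of \eqref{eq:err} is bounded for $t\ge0$.
\end{lem}
\begin{proof}
Let $\bar a:=\sum_i\mu_ia_i/\sum_i\mu_i$, $z:=R\bar a+p$ and $\rho:=|z|$. By \eqref{eq:d1}, the translational block of $\Delta$ is $\sum_iw_ig_i$. Its rotational block is skew-symmetric, so
\[
\frac{\mathrm d}{\mathrm dt}\frac{\rho^2}{2}=-\Psi,\qquad
\Psi:=\sum_i\mu_iD_i^{-3/2}z^\top g_i .
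\]
It suffices to show that $\Psi\ge0$ whenever $\rho$ exceeds a constant. Put $b_i:=R(a_i-\bar a)$, $\alpha_i:=a_i^\top z$ and $\beta_i:=b_i^\top z$. Then $x_i=z+b_i$, $D_i=1+|b_i|^2+\rho^2+2\beta_i$ and
\begin{equation}\label{eq:zg}
z^\top g_i=(1+a_i^\top b_i)(\rho^2+\beta_i)-\alpha_i(1+|b_i|^2+\beta_i).
\end{equation}
All remainders below are uniform in $R$ and $z/\rho$ as $\rho\to\infty$. With $\Pi:=I-zz^\top/\rho^2$, one obtains
\[
\rho\Psi=\sum_i\mu_i(1+a_i^\top\Pi b_i)+O(1/\rho).
\]
Since $\sum_i\mu_ib_i=0$, we may replace $a_i$ by $a_i-\bar a$ in this sum. It is therefore at least
\[
\delta:=\sum_i\mu_i(1-|a_i-\bar a|^2)=\sum_i\mu_i(1-|a_i|^2+|\bar a|^2)\ge0 .
\]

\noindent $\bullet$ {\em Case $\delta>0$:} Then $\Psi>0$ for large $\rho$.

\noindent $\bullet$ {\em Case $\delta=0$:} Then $\bar a=0$ and $|a_i|=|b_i|=1$ for all $i$. Set
\[
\eta_i:=1+a_i^\top b_i=\tfrac12|a_i+b_i|^2,\quad
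\psi(\beta):=\frac{2+\beta}{(2+\rho^2+2\beta)^{3/2}} .
\]
From \eqref{eq:zg} and $\sum_i\mu_i\alpha_i=0$,
\[
\Psi=\sum_i\mu_i\Big(\eta_i\frac{\rho^2+\beta_i}{D_i^{3/2}}
-\alpha_i\big(\psi(\beta_i)-\psi(0)\big)\Big).
\]
Uniformly for $|\beta|\le\rho$,
\[
\psi'(\beta)=\frac{\rho^2-4-\beta}{(2+\rho^2+2\beta)^{5/2}}=\frac{1+O(1/\rho)}{\rho^3},
\]
which is positive for large $\rho$. Furthermore, $\alpha_i\beta_i\le(\alpha_i+\beta_i)^2/4\le\eta_i\rho^2/2$. The mean value theorem now gives
\[
\rho\Psi\ge\sum_i\mu_i\eta_i\big(\tfrac12+O(1/\rho)\big)\ge0
\]
for large $\rho$.
\end{proof}

The main result can now be stated.

\begin{theo}\label{th:main}
Consider the observer \eqref{eq:obs} on $\SE(n)$, $n\ge2$, with arbitrary positive gains. Let Assumption~\ref{hy:obs} hold and let $|a_i|\le1$ for all $i\in\LL$. Then:
\begin{enumerate}
\item Every solution of \eqref{eq:err} converges to an equilibrium.
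\item The equilibrium $E=I$ is locally exponentially stable. At every other equilibrium, the linearisation has a positive eigenvalue.
\item The equilibrium $E=I$ is almost globally asymptotically stable. Its domain of attraction is open and dense, and each solution in it converges exponentially.
\end{enumerate}
\end{theo}
\begin{proof}
The cost and the metric are real-analytic, so 1) follows from Lemma~\ref{le:bounded} and (F1).

At an equilibrium, the linearisation of \eqref{eq:err} is minus the Hessian of $\VV$. At $E=I$, the Hessian form is
\[
U\mapsto\sum_{i\in\LL\cup\DD}k_i\big|(I-\mathring y_i\mathring y_i^\top)U\mathring y_i\big|^2 .
\]
If it vanishes at $U\in\se(n)$, every $\mathring y_i$ is an eigenvector of $U$. The only real eigenvalue of $U$ is zero, so $U=0$ by Remark~\ref{re:rigid}. The form is thus positive definite. Together with Proposition~\ref{pr:saddle}, this proves 2).

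The time-one map of \eqref{eq:err} is a diffeomorphism of $\SE(n)$. By 2), its differential at each equilibrium $E\ne I$ has an eigenvalue greater than one. By 1) and (F2), almost every solution converges to $I$. The domain of attraction is open by local stability, and dense because it has full measure. Each solution in it eventually enters the region of exponential decay.
\end{proof}

\section{Observer design with output rescaling}\label{sec:rescale}

The normalisation $\sigma$ singles out an origin and a unit of length. We first show that this choice matters, and that the restriction in Theorem~\ref{th:main} is sharp.

\begin{theo}\label{th:sharp}
Let $o\in\RR^n$ with $r:=|o|>1$. In each of the following situations, Assumption~\ref{hy:obs} holds and \eqref{eq:err} has a locally exponentially stable equilibrium $E\ne I$.
\begin{enumerate}
\item The landmarks are $a_1=o/r$ and $a_2=o$, with gains $k_1=1+r^2$ and $k_2=2$. The directions are $n-2$ orthonormal vectors orthogonal to $o$, with any positive gains.
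\item An integer $N\ge n$, positive gains $k_1,\dots,k_N$ and a neighbourhood $\mathcal U$ of $o$ are prescribed arbitrarily. There are no directions, and $(a_1,\dots,a_N)$ belongs to a suitable nonempty open subset of $\mathcal U^N$.
\end{enumerate}
\end{theo}
\begin{proof}
Work in an orthonormal basis with $f_1=o/r$, and let $R_*:=\mathrm{diag}(-1,-1,1,\dots,1)$. In both situations we exhibit a critical point $E\ne I$ with positive definite Hessian.

\noindent $\bullet$ {\em Situation 1:} Take $f_3,\dots,f_n$ to be the given directions. The $n$ vectors $\mathring y_i$ are independent, so Assumption~\ref{hy:obs} holds. Let $R=R_*$ and $p=(1+r)f_1$. This half-turn exchanges the landmarks and fixes the directions. One finds $F_1=F_2=1+r$, $D_1=1+r^2$, $D_2=2$ and
\[
w_1=w_2=w:=(D_1D_2)^{-1/2},\quad g_1=-g_2=x_1-x_2 .
\]
Along any curve through $E$, the length $|x_1-x_2|$ is constant. Hence, at $E$,
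\[
g_1^\top(x_1'-x_2')=0,\quad g_1^\top(x_1''-x_2'')=-|x_1'-x_2'|^2 .
\]
The direction terms of $\VV$ are at their minimum, so $E$ is critical by \eqref{eq:d1}. We may write $x_i'=\xi f_1+\zeta_i$, with $\zeta_i\perp f_1$ and the same $\xi$ for $i=1,2$. By \eqref{eq:Hblock} and \eqref{eq:d2},
\[
\begin{split}
\VV''={}&w\Big(\frac{3F_1}{D_1}+\frac{3F_2}{D_2}-4\Big)\xi^2+\sum_jk_j|u_j'|^2\\
&+w\big((1+r)(|\zeta_1|^2+|\zeta_2|^2)-|\zeta_1-\zeta_2|^2\big).
\end{split}
\]
Now $F_1/D_1+F_2/D_2\ge2(1+r)/\sqrt{D_1D_2}\ge\sqrt2>4/3$, and the second line is at least $w(r-1)(|\zeta_1|^2+|\zeta_2|^2)$. Thus $\VV''>0$ unless all $x_i'$ and $u_j'$ vanish. In that case $E^{-1}E'=0$ by Remark~\ref{re:rigid}.

\noindent $\bullet$ {\em Situation 2:} Choose $b_1,\dots,b_N\in\RR^n$ with
\[
\sum_ik_ib_i=0,\qquad \sum_ik_ib_ib_i^\top=M:=I-f_2f_2^\top .
\]
To do so, take $b_i\perp f_2$ and let the $n-1$ vectors $(\sqrt{k_i}\,f_l^\top b_i)_{i}\in\RR^N$, $l\ne2$, be orthonormal and orthogonal to $(\sqrt{k_i})_i$. This is possible since $N\ge n$. For small $\eps>0$, the landmarks $a_i=o+\eps b_i$ lie in the interior of $\mathcal U$ and satisfy Assumption~\ref{hy:obs}.

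Parametrise $E$ by $R$ and $q$, where $p=o-Ro+\eps q$. Then $x_i=o+\eps(Rb_i+q)$. The quotient $(\sigma(x_i)-\sigma(a_i))/\eps$ extends smoothly to $\eps=0$, with value $\mathrm D\sigma(o)((R-I)b_i+q)$. With $\gamma:=1+r^2>2$,
\[
\gamma^2\,\mathrm D\sigma(o)^\top\mathrm D\sigma(o)=G:=\mathrm{diag}(1,\gamma,\dots,\gamma).
\]
Consequently $\gamma^2\eps^{-2}\VV$ extends to a smooth function of $(\eps,R,q)$, equal at $\eps=0$ to
\begin{gather*}
\Phi(R)+\frac12\Big(\sum_ik_i\Big)q^\top Gq,\\
\Phi(R):=\tfrac12\mathrm{tr}\big((R-I)^\top G(R-I)M\big).
\end{gather*}
Here $\Phi$ is an anisotropic Procrustes cost, cf.\ \cite{bf00}. Let $G_l$, $M_l$ and $s_l$ be the diagonal entries of $G$, $M$ and $R_*$. For skew-symmetric $S$,
\[
\begin{split}
\Phi(e^SR_*)&=\tfrac12\mathrm{tr}(Ge^SMe^{-S})-\mathrm{tr}(Ge^SR_*M)+\mathrm{const}\\
&=\Phi(R_*)+\frac12\sum_{l<l'}h_{ll'}S_{ll'}^2+O(\|S\|^3),
\end{split}
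\]
where
\[
h_{ll'}=s_lG_lM_l+s_{l'}G_{l'}M_{l'}-(G_l-G_{l'})(M_l-M_{l'}).
\]
Explicitly, $h_{12}=\gamma-2$, while $h_{1l}=\gamma-1$ and $h_{2l}=\gamma$ for $l\ge3$, and $h_{ll'}=2\gamma$ for $3\le l<l'$. All these numbers are positive, so $R=R_*$, $q=0$ is a nondegenerate minimum at $\eps=0$. By the implicit function theorem, a nondegenerate minimum with $R\ne I$ persists for small $\eps>0$. For such an $\eps$, it also persists under small perturbations of the landmarks, as does Assumption~\ref{hy:obs}.
\end{proof}

A second asymptotically stable equilibrium attracts an open set, which rules out almost global stability. Situation~1 thus shows that no point can be added to the closed unit ball in Theorem~\ref{th:main}. Situation~2 and Theorem~\ref{th:main} give the following characterisation.

\begin{coro}\label{co:iff}
Fix $N\ge n$, positive gains $k_1,\dots,k_N$ and an open set $\mathcal U\subset\RR^n$, and let $\DD=\emptyset$. The equilibrium $E=I$ of \eqref{eq:err} is almost globally asymptotically stable for all $(a_1,\dots,a_N)\in\mathcal U^N$ satisfying Assumption~\ref{hy:obs} if and only if $\mathcal U$ is contained in the unit ball.
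\end{coro}

Since the landmarks are known, the origin and the unit can be adapted to them. Recentring is used for the quadratic cost in \cite{wt18}, and centring and scaling homogeneous data is a classical conditioning step in computer vision \cite{hartley97}. Theorem~\ref{th:main} specifies how much scaling is enough. Choose $c\in\RR^n$ and $\ell>0$ with $|a_i-c|\le\ell$ for all $i\in\LL$, and define
\[
T:=\begin{bmatrix}I/\ell&-c/\ell\\0&1\end{bmatrix},\quad
\bar y_i:=\frac{T\mathring y_i}{|T\mathring y_i|},\quad
\bar e_i:=\frac{T\hat Xy_i}{|T\hat Xy_i|}.
\]

\begin{coro}\label{co:rescale}
Let Assumption~\ref{hy:obs} hold. For all positive gains, the three conclusions of Theorem~\ref{th:main} hold for the error of the observer $\dot{\hat X}=\hat XA-T^{-1}\bar\Delta\,T\hat X$, where
\[
\bar\Delta:=-\mathbf P\Big(\sum_{i\in\LL\cup\DD}k_i(I-\bar e_i\bar e_i^\top)\bar y_i\bar e_i^\top\Big).
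\]
Moreover, $\|\bar\Delta\|\le\sum_{i\in\LL\cup\DD}k_i$.
\end{coro}
\begin{proof}
Conjugation by $T$ is an automorphism of $\SE(n)$. The matrix $\bar E:=TET^{-1}$ satisfies $\dot{\bar E}=-\bar\Delta\bar E$ and $\bar e_i=\bar E\bar y_i/|\bar E\bar y_i|$. This is \eqref{eq:err} for the directions $v_j$ and the landmarks $(a_i-c)/\ell$, which satisfy the hypotheses of Theorem~\ref{th:main}. The bound holds because $\bar e_i$ and $\bar y_i$ are unit vectors.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

Let $n=3$. In the three configurations simulated in \cite[Sec.~V]{hhmt15}, every landmark has norm exactly one. With unbiased velocities, Theorem~\ref{th:main} therefore applies to \eqref{eq:obs} in all three. The following exact examples show what can happen just beyond this radius.

\begin{itemize}
\item {\em A stable wrong pose.} Measure the vertical direction $[0\ 0\ 1]^\top$ and the landmarks $[1\ 0\ 0]^\top$ and $[1.1\ 0\ 0]^\top$, with landmark gains $2.21$ and $2$. By Theorem~\ref{th:sharp}, the error $R=\mathrm{diag}(-1,-1,1)$, $p=[2.1\ 0\ 0]^\top$ is exponentially stable. From an open set of initial estimates the heading error tends to $180^\circ$, whatever the motion of the vehicle. Corollary~\ref{co:rescale} with $c=0$ and $\ell=1.1$ restores almost global stability.

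\item {\em Escape to infinity.} Take no directions and three landmarks with equal gains $k$, forming a horizontal equilateral triangle of circumradius $r$ centred at the origin. The case $r=1$ is the third configuration of \cite{hhmt15}. Let $R=\mathrm{diag}(-1,-1,1)$ and $p=[0\ 0\ h]^\top$. Then $x_i=p-a_i$, $F_i=1-r^2$ and $D_i=1+r^2+h^2$. Since $\sum_ia_ix_i^\top$ is symmetric, the rotational block of $\Delta$ vanishes. Also $\sum_ig_i=3(1-r^2)p$. This line of errors is thus invariant, with
\[
\dot h=\frac{3k(r^2-1)\,h}{\sqrt{1+r^2}\,(1+r^2+h^2)^{3/2}} .
\]
For $r=1$ it consists of equilibria. For $r>1$ and $h(0)\ne0$, one has $|h(t)|\to\infty$. The radius is therefore sharp for conclusion 1) of Theorem~\ref{th:main} as well.
\end{itemize}

\section{Conclusions}\label{sec:concl}

The local stability theorem of \cite{hhmt15} has been strengthened to almost global asymptotic and local exponential stability, for all positive gains and in every dimension $n\ge2$, when the configuration is observable and the landmarks lie in the closed unit ball. This ball is maximal, although particular configurations outside it may still be almost globally stable. Rescaling the outputs extends the guarantee to every observable configuration and keeps the innovation bounded. The analysis assumes exact measurements and does not cover the bias-compensating observer of \cite{hhmt15}.

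\end{document}
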